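\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\rb}{\overline{r}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Dopt}{\Delta^{\rm opt}}
\newcommand{\Dconc}{\Delta^{\rm conc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{How Often Does Posterior Sampling Fail in Reinforcement Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard guarantees for posterior sampling for reinforcement learning (PSRL) bound its mean regret under the prior. We determine the upper tail of this regret in finite-horizon episodic Markov decision processes. Suppose the agent follows the most valuable of $m$ posterior samples, so that $m=1$ is PSRL. For any prior with independent transition rows, its regret is
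$\tilde O\big(\sqrt{HSAT}\,(1+1/\sqrt{m\delta})\big)$ with probability $1-\delta$.
This holds for every $T$, with no additive term, and we prove a lower bound that matches it in all six parameters up to logarithms. We also show that the squared regrets of all episodes have expected sum $\tilde O(H^2SA)$. The results need no conjugacy and extend to mixtures and other dependent priors. They strengthen the $\tilde O(H\sqrt{SAT})$ bound of Osband and Van Roy, which concerns the mean under independent Dirichlet priors.
\end{abstract}

\section{Introduction}

An agent that learns to control an unknown Markov decision process (MDP) must give up some reward in order to gather information. Posterior sampling for reinforcement learning (PSRL) does so by drawing one MDP from the posterior before each episode and acting optimally for it \citep{thompson,strens}. Its main competitor is optimism, which acts for the best plausible MDP \citep{jaksch,azar}.

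The two approaches come with different kinds of guarantee. An optimistic algorithm has small regret with high probability, whereas PSRL is known to have small regret on average over the prior. With $S$ states, $A$ actions, horizon $H$ and $T$ elapsed steps, \citet[Theorem 2]{ovr} state the bound $\tilde O(H\sqrt{SAT})$ on this average for independent Dirichlet priors, and they conjecture $\tilde O(\sqrt{HSAT})$. Recently \citet{goo} proved $\tilde O(H\sqrt{SAT}+H^2S^2A)$ for every prior. They allow the dynamics to change with the period, and for that larger class their leading term is optimal. An agent faces only one draw from the prior, however. To turn a bound on the mean into one that holds with probability $1-\delta$ costs a factor $1/\delta$.

This paper finds the true cost. We study the agent that draws $m$ models per episode and follows the one with the largest optimal value. We show that, in the worst case over priors with independent transition rows, the regret it exceeds with probability $\delta$ is
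\begin{equation}\label{eq:law}
\tilde\Theta\left(\min\left\{T,\ \sqrt{HSAT}\Big(1+\frac1{\sqrt{m\delta}}\Big)\right\}\right).
\end{equation}
PSRL therefore pays $1/\sqrt\delta$ for confidence, and about $1/\delta$ samples per episode are necessary and sufficient to remove this factor. We also bound the expected sum of \emph{squared} episode regrets by $\tilde O(H^2SA)$. It follows that the rate conjectured for the mean holds even for the root mean square, at every $T$. We show that it holds for no higher moment.

The upper bounds extend to dependent priors. Dependence enters through one parameter, which is logarithmic in the number of components for a mixture and never needs to exceed $S$. The main technical step is a comparison of two MDPs in which the size of the state space appears only in logarithms.

\section{Problem formulation}

We use the setting of \citet{ovr}. The MDP $M^*=(\Sc,\Ac,R^*,P^*,H,\rho)$ has $S$ states, $A$ actions and a fixed initial distribution $\rho$. The pair $(R^*,P^*)$ is drawn from a prior $\phi$. In period $h=1,\dots,H$ of an episode, the state-action pair $x_h=(s_h,a_h)$ produces a reward from $R^*(x_h)$ and, independently, a next state from the \emph{row} $P^*(x_h)$. Mean rewards $\rb(x)$ lie in $[0,1]$ and the reward noise is $1$-sub-Gaussian.

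For an MDP $M$, the optimal value with $t$ periods to go is
\[
v_0=0,\qquad v_t(s)=\max_a\{\rb(s,a)+P(s,a)v_{t-1}\},
\]
where $P(x)f=\sum_{s'}P(s'|x)f(s')$. A policy maps states and periods to actions. It is optimal if it attains this maximum in every state and period. We write $V^M_\mu$ for the expected return of $\mu$ in $M$ from $\rho$, and $V^M_*=\max_\mu V^M_\mu$. The agent plays $K$ episodes with policies $\mu_1,\dots,\mu_K$. We set $T=KH$ and
\[
\Delta_k=V^{M^*}_*-V^{M^*}_{\mu_k},\qquad \Reg(T)=\sum_{k=1}^K\Delta_k .
\]
Probabilities and expectations include the draw of $M^*$, so the Bayesian regret is $\E[\Reg(T)]$.

Let $\Hc_k$ be the history of policies and observations before episode $k$, and let $n_k(x)$ count the visits to $x$ in it. We write $n^+=\max(n,1)$ for counts, $z_+=\max(z,0)$, and $\|\cdot\|$ for the supremum norm. When $x$ and $s$ occur in one formula, $s$ is the state of $x$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

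\subsection{Priors with limited coupling}

Let $X\subseteq\Sc\times\Ac$. We say that a prior \emph{splits at $X$} if one of the collections $(P(x))_{x\in X}$ and $(R(x),P(x))_{x\in X}$ is independent of the remaining components of $(R,P)$.

\begin{definition}[Coupling]
A prior $\phi$ is $\kappa$-coupled, for $\kappa\ge0$, if for every nonempty $X$ there is a prior $\phi_X$ that splits at $X$ and satisfies $\phi\le e^{\kappa|X|}\phi_X$ as measures. Every prior is called $\infty$-coupled.
\end{definition}

This resembles a bound on max-information in adaptive data analysis \citep{dwork}. Here are three examples.
\begin{enumerate}
\item \emph{Independent rows.} If the rows are independent of each other and of $R$, then $\kappa=0$. The rows may have any laws and the rewards any joint law. The same holds if the pairs $(R(x),P(x))$ are independent across $x$.
\item \emph{Hidden labels.} Give each row a list of $J$ candidate laws and a label that selects one. Let the labels and $R$ have any joint law, and given these, draw the rows independently from the selected laws. Then $\kappa=\log J$ works: to obtain $\phi_X$, redraw each row in $X$ from the average of its candidates. This includes mixtures of $J$ Dirichlet priors, as studied by \citet{hong}.
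\item \emph{Bounded interactions.} Reweight a prior from the first example by a density proportional to $e^F$, where changing one $(R(x),P(x))$ changes $F$ by at most $\kappa$. The result is $\kappa$-coupled: redraw the collection that was independent of the rest from its original law.
\end{enumerate}

\subsection{Relating guarantees in mean and in probability}

\citet{orv} bounded the Bayesian regret of PSRL by $\tilde O(HS\sqrt{AT})$ for every prior, building on the bandit analysis of \citet{russo}. The later bounds of \citet{ovr}, \citet{moradipari} and \citet{goo} also concern the mean.

More is known for bandits. For two actions and two models, \citet{liu} show that Thompson sampling has worst-case regret of order $\sqrt{T/p}$ on a model of small prior mass $p$, where the upper bound assumes bounded likelihood ratios. \citet{bubeck} observe that it has no high-probability guarantee under general priors on loss sequences. \citet{takeno} study the second moment, the dependence on $\delta$ and the lenient regret of Thompson sampling for Gaussian processes. These are the closest precedents for the form of our results.

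Other algorithms have frequentist guarantees that are logarithmic in $1/\delta$. \citet{azar} attain $\tilde O(\sqrt{HSAT})$ up to additive terms, and \citet{zhang} remove such terms when the dynamics change with the period. \citet{agrawal} and \citet{tiapkin} modify the posterior and maximize over samples separately in each row. Our lower bound concerns exact samples of the whole MDP and does not apply to those methods.

\section{Posterior sampling as occasional pessimism}

Algorithm~\ref{alg} is PSRL when $m=1$. The use of several samples to add optimism goes back at least to \citet{asmuth} and \citet{fonteneau}.

\begin{algorithm}[h]
\caption{PSRL with $m$ samples}\label{alg}
\begin{algorithmic}[1]
\FOR{episode $k=1,2,\dots$}
\STATE Draw $M_k^1,\dots,M_k^m$ independently from $\phi(\cdot\mid\Hc_k)$
\STATE Let $M_k$ be a draw with the largest optimal value $V^{M_k}_*$
\STATE Follow an optimal policy $\mu_k$ of $M_k$ for one episode
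\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties are broken by any fixed measurable rule. We use the decomposition of \citet{ovr},
\[
\Delta_k=\Dopt_k+\Dconc_k,\qquad
\Dopt_k=V^{M^*}_*-V^{M_k}_*,\qquad
\Dconc_k=V^{M_k}_{\mu_k}-V^{M^*}_{\mu_k}.
\]
An analysis of the mean can discard $\Dopt_k$, whose expectation is at most zero. For the tail we must control the episodes in which it is positive, that is, in which every sample is pessimistic.

\begin{lemma}[Pessimism is controlled by concentration]\label{lem:sym}
For every prior and every $k$,
\[
\E[(\Dopt_k)_+^2]\le \tfrac1m\,\E[(\Dconc_k)_+^2].
\]
\end{lemma}

\begin{proof}
Let $Y_0,Y_1,\dots,Y_m$ be the optimal values of $M^*,M_k^1,\dots,M_k^m$. Given $\Hc_k$ they are i.i.d., so the margins $G_i=(Y_i-\max_{j\ne i}Y_j)_+$ all have the law of $G_0=(\Dopt_k)_+$. At most one margin is nonzero, and $Y_0\ge V^{M^*}_{\mu_k}$. Hence
$\sum_{i=1}^mG_i^2\le(V^{M_k}_*-Y_0)_+^2\le(\Dconc_k)_+^2$. Take expectations.
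\end{proof}

\section{Some obstacles for existing analyses}\label{sec:obst}

Lemma~\ref{lem:sym} calls for a sharp bound on $\sum_k(\Dconc_k)_+^2$. This is a problem about the errors $(P_k(x)-P^*(x))v$, where $v$ is a value function of the sample and so depends on the sampled rows.

The first approach is to take a supremum over all $v\in[0,H]^S$. Appendix~A of \citet{ovr} takes this supremum and then applies a bound for fixed $v$. But after $n$ observations the supremum can be of order $H\sqrt{S/n}$ \citep{qian}, so we do not use that argument.

The second approach, used by \citet{azar} and \citet{goo}, takes a supremum only for the difference between two value functions. It leaves an error of order $HS/n$ per visit. These errors contribute a lower-order term to the mean regret. In the sum of squares they contribute a multiple of $S^2A$, which exceeds the main term however large $T$ is.

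Our approach is to take a supremum over a small class of functions that does not depend on the rows being tested. \citet{aky} do this for one state of a discounted MDP, which influences the other states through a single number. With a finite horizon a row influences the others through $H$ numbers. We therefore approximate value functions at many scales and sum the errors, as in chaining \citep{dudley}. The approximations must also have small variance along a trajectory, so that the total variance argument of \citet{lattimore} and \citet{azar} still saves $\sqrt H$. We arrange this with least superharmonic majorants, a classical device from optimal stopping.

\section{Better guarantees for sampling}

We now prove the two halves of \eqref{eq:law}.

\subsection{From $1/\delta$ to $1/\sqrt{m\delta}$}

\begin{theorem}\label{thm:upper}
Let $\phi$ be $\kappa$-coupled, where $\kappa\in[0,\infty]$. Let $K,m\ge1$ and $\delta\in(0,1]$, and put
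\[
\bar\kappa=1+\min(\kappa,S),\qquad L=\lceil\log_2(2mSAT/\delta)\rceil .
\]
Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:squares}
\sum_{k=1}^K\E[\Delta_k^2]\le C\bar\kappa H^2SA\,L^9,
\end{equation}
and with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\Reg(T)\le CL^{9/2}\sqrt{\bar\kappa HSAT}\,\Big(1+\frac1{\sqrt{m\delta}}\Big).
\end{equation}
\end{theorem}

The proof has three ingredients, whose proofs are in the appendices. The first constructs the function classes. Throughout, $\eta=1/T$, and a \emph{scale} is an integer $i\ge0$ with $2^i\le H$. There are at most $L$ scales.

\begin{lemma}[Value compression]\label{lem:net}
For each MDP $M$ there are classes $\Gc(X)$ of functions $\Sc\to[0,H]$, indexed by $X\subseteq\Sc\times\Ac$, and lists $\Nc_i(X)\subseteq\Gc(X)$, indexed by nonempty $X$ and scales $i$, with the following properties.
\begin{enumerate}
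\item[(a)] $v_0,\dots,v_H\in\Gc(\emptyset)$, and $\Gc(X)\subseteq\Gc(X')$ whenever $X\subseteq X'$.
\item[(b)] If $f\in\Gc(X)$ and $x\notin X$, then $P(x)f\le f(s)+1$.
\item[(c)] $\Nc_i(X)$ has at most $(HT+1)^{3|X|H/2^i}$ entries. Each depends on $M$ only through $(\rb(x),P(x))_{x\notin X}$, and does so measurably.
\item[(d)] For each $f\in\Gc(X)$ there is $w\in\Nc_i(X)$ such that $0\le f-w\le2^i-1+\eta$ everywhere, and $f(s)-w(s)\le\eta$ whenever $(s,a)\in X$.
\end{enumerate}
\end{lemma}

The second ingredient says that the true MDP and a sample are close when tested on these lists. Consider MDPs $M,M'$ and counts $n\in\{0,\dots,T\}^{\Sc\times\Ac}$. For a nonzero function $u$ on $\Sc$, let $\psi_{x,\lambda}=\lambda(u-u(s))/\|u\|$ and
\begin{equation}\label{eq:score}
W_x(u)=1+\max_{\lambda\in\eta\mathbb Z,\ |\lambda|\le1/4}\ \frac{n(x)}2\Big[(P(x)-P'(x))\psi_{x,\lambda}-2P'(x)\psi_{x,\lambda}^2\Big].
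\end{equation}
The choice $\lambda=0$ shows that $W_x(u)\ge1$. Let $\Dc_i(X)$ consist of the nonzero differences of two members of $\bigcup_{i'\ge i}\Nc_{i'}(X)$, where the lists are those of $M$.

\begin{definition}[Regularity]
The triple $(M,M',n)$ is $B$-regular if $|\rb(x)-\rb'(x)|^2\le B/n^+(x)$ for all $x$, and
\begin{equation}\label{eq:regular}
\sum_{x\in X}W_x(u)\le B|X|H2^{-i}
\quad\text{for all nonempty $X$, all scales $i$ and all $u\in\Dc_i(X)$.}
\end{equation}
\end{definition}

\begin{lemma}[Transition concentration]\label{lem:conc}
Let $B=C_0\bar\kappa L$ for a sufficiently large absolute constant $C_0\ge1$. For each $k\le K$ and $j\le m$, the triple $(M_k^j,M^*,n_k)$ is $B$-regular with probability at least $1-2^{-L}$.
\end{lemma}

The third ingredient is deterministic. Let $\mu$ be optimal for $M$ and run it in $M'$. Let $\sigma$ be the first period $h$ with $\sum_{h'\le h}1/n^+(x_{h'})\ge1$, or $H$ if there is none. Put
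\begin{equation}\label{eq:U}
\xi=\sum_{h\le\sigma}\frac1{n^+(x_h)}\in[\eta,2],\qquad U=\E[\xi],
\end{equation}
where the expectation is over this trajectory alone.

\begin{lemma}[Value concentration]\label{lem:value}
If $(M,M',n)$ is $B$-regular and $B\ge L$, then
\[
V^M_\mu-V^{M'}_\mu\le CL^{7/2}H\sqrt{BU}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\xi_k$ and $U_k$ be the quantities \eqref{eq:U} for episode $k$. Thus $U_k$ is the conditional mean of $\xi_k$ given $M^*$, $\Hc_k$ and the samples of episodes $1,\dots,k$. Let $\nu_k(x)=n_{k+1}(x)-n_k(x)$. Since $\min(1,z)\le\log_2(1+z)$ for $z\ge0$,
\[
\xi_k\le2\sum_x\min\Big(1,\frac{\nu_k(x)}{n_k^+(x)}\Big)
\le4\sum_x\log_2\frac{1+n_{k+1}(x)}{1+n_k(x)} .
\]
Hence $\sum_k\xi_k\le4SAL$ on every path, and $\sum_k\E[U_k]\le4SAL$. Also $e^{-z/2}\le1-z/4$ on $[0,2]$, so $\E\exp\sum_k(U_k/4-\xi_k/2)\le1$. By Markov's inequality, with probability at least $1-\delta/4$,
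\begin{equation}\label{eq:sumU}
\sum_kU_k\le8SAL+4\log(4/\delta)\le CSAL .
\end{equation}

Write $\Gamma=\bar\kappa H^2SAL^9$. By Lemma~\ref{lem:conc}, all $mK$ triples are regular except with probability $mK2^{-L}\le\delta/2$. On this event and \eqref{eq:sumU}, Lemma~\ref{lem:value} gives
\begin{equation}\label{eq:conchp}
\sum_k(\Dconc_k)_+^2\le C\Gamma .
\end{equation}
Since $\Dconc_k\le H$ always, the same lemmas give
\[
\sum_k\E[(\Dconc_k)_+^2]\le CL^7BH^2\sum_k\E[U_k]+H^2mK2^{-L}\le C\Gamma .
\]
Lemma~\ref{lem:sym} now yields $\sum_k\E[(\Dopt_k)_+^2]\le C\Gamma/m$. As $0\le\Delta_k\le(\Dopt_k)_++(\Dconc_k)_+$, this proves \eqref{eq:squares}.

By Markov's inequality, $\sum_k(\Dopt_k)_+^2\le C\Gamma/(m\delta)$ except with probability $\delta/4$. Together with \eqref{eq:conchp} and Cauchy--Schwarz, this gives
$\Reg(T)\le C\sqrt{K\Gamma}\,(1+1/\sqrt{m\delta})$
with probability at least $1-\delta$. This is \eqref{eq:tail}, because $KH^2=HT$.
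\end{proof}

Take $\delta=1$ in \eqref{eq:squares}. By Cauchy--Schwarz,
\begin{equation}\label{eq:rms}
\E[\Reg(T)]\le\sqrt{\E[\Reg(T)^2]}=\tilde O\big(\sqrt{\bar\kappa HSAT}\big).
\end{equation}
The bound on the mean for $m=1$ and Dirichlet rows is the upper bound in Conjecture~1 of \citet{ovr}. Inequality \eqref{eq:squares} also bounds the expected number of episodes with $\Delta_k>\epsilon$ by $\tilde O(\bar\kappa H^2SA/\epsilon^2)$, which grows only polylogarithmically with $K$. Table~\ref{tab} compares the guarantees for PSRL.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Prior & Mean regret & Factor for confidence $1-\delta$\\
\midrule
\citet{orv} & any & $HS\sqrt{AT}$ & $1/\delta$\\
\citet{ovr} & Dirichlet rows & $H\sqrt{SAT}$ & $1/\delta$\\
\citet{goo} & any & $H\sqrt{SAT}+H^2S^2A$ & $1/\delta$\\
Theorem~\ref{thm:upper} & $\kappa=\tilde O(1)$ & $\sqrt{HSAT}$ & $1/\sqrt\delta$\\
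Theorem~\ref{thm:upper} & any & $S\sqrt{HAT}$ & $1/\sqrt\delta$\\
\bottomrule
\end{tabular}
\caption{Bounds for $m=1$, without logarithms. The factors $1/\delta$ come from Markov's inequality. See Section~\ref{sec:obst} for the proof of the second line.}\label{tab}
\end{table}

Dynamics that change with the period can be treated by adding the period to the state, which replaces $S$ by $SH$. For $\kappa=\tilde O(1)$, \eqref{eq:rms} then gives the rate $\tilde O(H\sqrt{SAT})$ of \citet{goo} in root mean square and without their additive term. For strongly coupled priors and large $T$, their bound on the mean can be smaller than ours.

\subsection{A matching lower bound}

The next result shows that the tail in Theorem~\ref{thm:upper} is a property of the algorithm. Its construction places many copies of the uncertain arm of \citet{liu} at the leaves of a tree, as in the minimax lower bounds of \citet{jaksch} and \citet{domingues}.

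\begin{theorem}\label{thm:lower}
Let $S\ge18$, $A\ge2$, $H\ge2\log_2S$ and $K,m\ge1$.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1/8]$ there is a prior with known rewards and independent rows under which Algorithm~\ref{alg} satisfies, with probability at least $\delta$,
\[
\Reg(T)\ge c\min\Big\{T,\ \sqrt{HSAT}\Big(1+\frac1{\sqrt{m\delta}}\Big)\Big\}.
\]
\item[(b)] If $mK\ge SA$, there is such a prior, with every unknown row Dirichlet on two states, under which
$\Prob(\Reg(T)\ge T/8)\ge SA/(144mK)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D$ be the largest integer with $2^{D+1}-1\le S-3$. Episodes start at the root of a binary tree of depth $D$. At an inner node, action $1$ moves left and the other actions move right. Three absorbing states, called win, safe and lose, pay $1$, $1/2$ and $0$ per period. All other rewards are zero, and unused states are absorbing.

One leaf-action pair leads to the safe state. The other $N=2^DA-1$ are gambles: gamble $i$ leads to win with probability $\theta_i$ and to lose otherwise. We have $N\ge8$ and $SA/9\le N\le SA$. Each episode spends $H-D-1\ge H/2$ periods in an absorbing state. The agent plays gamble $i$ only if one of its samples has $\theta_i\ge1/2$.

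(a) Put $p=4\delta/N$, $q=\min(2mp,1/N)$ and $\epsilon=\min\{1/4,(704Kq)^{-1/2}\}$. Independently for each $i$, let $\theta_i=\frac12+\epsilon$ with probability $p$ and $\theta_i=\frac12-\epsilon$ otherwise. Call a gamble good in the first case. Let $\Prob_0$ be the law of the interaction when no gamble is good, and $\Prob_i$ its law when only $i$ is good. Let $N_i$ count the plays of $i$.

The posterior probability that $i$ is good is at most $2p$ times the likelihood ratio of its outcomes, and this ratio has mean one under $\Prob_0$. Hence $\E_0[N_i]\le2mpK$. Since also $\sum_iN_i\le K$, the average of $\E_0[N_i]$ over $i$ is at most $Kq$. With $n=\lfloor4Kq\rfloor\le K/2$, the average of $\Prob_0(N_i\le n)$ is therefore at least $3/4$.

The event $\{N_i\le n\}$ depends on gamble $i$ only through its first $n$ outcomes. The two laws of one outcome have Kullback--Leibler divergence at most $4\epsilon^2/(\frac14-\epsilon^2)\le22\epsilon^2$. By Pinsker's inequality, passing from $\Prob_0$ to $\Prob_i$ changes the probability of this event by at most $\sqrt{11n\epsilon^2}\le1/4$. Thus $\sum_i\Prob_i(N_i\le n)\ge N/2$.

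The prior probability that only $i$ is good is $p(1-p)^{N-1}\ge p/2$. In that case $N_i\le n$ forces a regret of at least $\epsilon T/4$. So $\Reg(T)\ge\epsilon T/4$ with probability at least $Np/4=\delta$. Substituting $q=\min(8m\delta,1)/N$ proves (a).

(b) Let $\alpha=1/(mK)$ and let the $\theta_i$ be independent ${\rm Beta}(\alpha,1)$, so that $\Prob(\theta_i\le z)=z^\alpha$. Consider the event that $\theta_i\ge3/4$ and all the others are at most $1/2$. Its probability is
$(1-(3/4)^\alpha)2^{-\alpha(N-1)}\ge\alpha/8$, and these $N$ events are disjoint.

Until gamble $i$ is played, its posterior equals its prior. So, given $M^*$, it is never played with probability at least $2^{-\alpha mK}=1/2$. On the event above this forces a regret of at least $T/8$. The total probability is at least $N\alpha/16\ge SA/(144mK)$.
\end{proof}

For $m=1$ and $K\ge SA$, part (b) shows that $\E[\Reg(T)^q]\ge c\,8^{-q}\,T^{q-2}HSAT$ for every $q\ge2$. Conversely, \eqref{eq:rms} and $\Reg(T)\le T$ give $\E[\Reg(T)^q]=\tilde O(T^{q-2}HSAT)$ for independent rows. Thus \eqref{eq:squares} is tight up to logarithms, and two is the largest moment for which the rate $\sqrt{HSAT}$ holds uniformly over Dirichlet priors.

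\section{Conclusion}

For priors with limited coupling, one posterior sample per episode gives regret $\tilde O(\sqrt{HSAT})$ in root mean square. Further samples leave this rate unchanged and make large regret rarer, at the exchange rate given by \eqref{eq:law}. We have not optimized the logarithmic factors. Our lower bounds use independent rows, so they do not show that the dependence on $\kappa$ is sharp.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{aky} A.~Agarwal, S.~Kakade and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem[Agrawal and Jia(2017)]{agrawal} S.~Agrawal and R.~Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. \emph{NIPS}, 2017.
\bibitem[Asmuth et~al.(2009)]{asmuth} J.~Asmuth, L.~Li, M.~Littman, A.~Nouri and D.~Wingate. A Bayesian sampling approach to exploration in reinforcement learning. \emph{UAI}, 2009.
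\bibitem[Azar et~al.(2017)]{azar} M.~G. Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Bubeck and Sellke(2019)]{bubeck} S.~Bubeck and M.~Sellke. First-order Bayesian regret analysis of Thompson sampling. arXiv:1902.00681, 2019.
\bibitem[Domingues et~al.(2021)]{domingues} O.~D. Domingues, P.~M\'enard, E.~Kaufmann and M.~Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Dudley(1967)]{dudley} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1967.
\bibitem[Dwork et~al.(2015)]{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NIPS}, 2015.
\bibitem[Fonteneau et~al.(2013)]{fonteneau} R.~Fonteneau, N.~Korda and R.~Munos. An optimistic posterior sampling strategy for Bayesian reinforcement learning. \emph{NIPS Workshop on Bayesian Optimization}, 2013.
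\bibitem[Goo and Hong(2026)]{goo} T.~Goo and K.~Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
\bibitem[Hong et~al.(2022)]{hong} J.~Hong, B.~Kveton, M.~Zaheer, M.~Ghavamzadeh and C.~Boutilier. Thompson sampling with a mixture prior. \emph{AISTATS}, 2022.
\bibitem[Jaksch et~al.(2010)]{jaksch} T.~Jaksch, R.~Ortner and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 2010.
\bibitem[Lattimore and Hutter(2012)]{lattimore} T.~Lattimore and M.~Hutter. PAC bounds for discounted MDPs. \emph{ALT}, 2012.
\bibitem[Liu and Li(2016)]{liu} C.-Y. Liu and L.~Li. On the prior sensitivity of Thompson sampling. \emph{ALT}, 2016.
\bibitem[Moradipari et~al.(2023)]{moradipari} A.~Moradipari, M.~Pedramfar, M.~Shokrian Zini and V.~Aggarwal. Improved Bayesian regret bounds for Thompson sampling in reinforcement learning. \emph{NeurIPS}, 2023.
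\bibitem[Osband et~al.(2013)]{orv} I.~Osband, D.~Russo and B.~Van Roy. (More) efficient reinforcement learning via posterior sampling. \emph{NIPS}, 2013.
\bibitem[Osband and Van Roy(2017)]{ovr} I.~Osband and B.~Van Roy. Why is posterior sampling better than optimism for reinforcement learning? \emph{ICML}, 2017. arXiv:1607.00215.
\bibitem[Qian et~al.(2020)]{qian} J.~Qian, R.~Fruit, M.~Pirotta and A.~Lazaric. Concentration inequalities for multinoulli random variables. arXiv:2001.11595, 2020.
\bibitem[Russo and Van Roy(2014)]{russo} D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 2014.
\bibitem[Strens(2000)]{strens} M.~Strens. A Bayesian framework for reinforcement learning. \emph{ICML}, 2000.
\bibitem[Takeno and Iwazaki(2026)]{takeno} S.~Takeno and S.~Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
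\bibitem[Thompson(1933)]{thompson} W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 1933.
\bibitem[Tiapkin et~al.(2022)]{tiapkin} D.~Tiapkin et~al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. \emph{NeurIPS}, 2022.
\bibitem[Zhang et~al.(2024)]{zhang} Z.~Zhang, Y.~Chen, J.~D. Lee and S.~S. Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.
\end{thebibliography}

\appendix
\begin{center}\textbf{\Large APPENDICES}\end{center}

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

We replace the rows in $X$ by free inputs and then take a least majorant.

Call a sequence $(q_t)_{t=0}^H$ \emph{admissible} if $q_0=0$ and its increments lie in $[0,1]$. A maximum or an average of admissible sequences is admissible. Given an admissible sequence $q(x)$ for each $x\in X$, set $g_0=0$ and $q_0(x)=0$ for $x\notin X$. For $t\ge1$ define
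\begin{equation}\label{eq:g}
q_t(x)=\rb(x)+P(x)g_{t-1}\quad(x\notin X),\qquad g_t(s)=\max_aq_t(s,a).
\end{equation}
By induction on $t$, all the sequences $q(x)$ and $g(s)$ are admissible. For $X=\emptyset$ we have $g_t=v_t$. In particular,
\begin{equation}\label{eq:lip}
0\le v_t-v_{t-1}\le1 .
\end{equation}

Given also $t\in\{0,\dots,H\}$ and $y\in[0,H]^X$, consider the constraints
\begin{equation}\label{eq:major}
f\ge g_t,\qquad f(s)\ge y(x)\quad(x\in X),\qquad f(s)\ge P(x)f-1\quad(x\notin X).
\end{equation}
The constant $H$ satisfies them, and so does the pointwise infimum of all solutions. Let $\Gc(X)$ be the set of these least solutions as the inputs $(q,t,y)$ vary. Property (b) is immediate. The least solution is the limit of the increasing iteration that starts at zero and repeatedly enforces \eqref{eq:major}. For fixed inputs it is therefore a measurable function of $(\rb(x),P(x))_{x\notin X}$.

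\emph{Property (a).} For $t\ge1$, \eqref{eq:lip} gives $P(x)v_t\le P(x)v_{t-1}+1\le v_t(s)+1$. The case $t=0$ is trivial. So $v_t$ is its own least solution and belongs to $\Gc(\emptyset)$.

Now let $f\in\Gc(X)$ and $X\subseteq X'$. On $X'\setminus X$ use the sequences from \eqref{eq:g} as inputs, which leaves $g$ unchanged. Put $y'(x)=f(s)$ on $X'$, and let $f'$ be the new least solution. Since $f$ satisfies the new constraints, $f'\le f$. For $x\in X$ we have $f'(s)\ge f(s)\ge y(x)$. For $x\in X'\setminus X$ we have $f'(s)\ge f(s)\ge P(x)f-1\ge P(x)f'-1$. So $f'$ satisfies the old constraints, and $f=f'\in\Gc(X')$.

\emph{Property (c).} Round an admissible sequence $q$ to
\[
\tilde q_t=\max_{t'}\big\{\eta\lfloor q_{t'}/\eta\rfloor-(t'-t)_+\big\},
\]
where $t'$ runs over the multiples of $2^i$ in $[0,H]$. Then $\tilde q$ is admissible and $q-\gamma\le\tilde q\le q$, where $\gamma=2^i-1+\eta$. There are at most $(HT+1)^{H/2^i}$ rounded sequences. Let $\Nc_i(X)$ list the least solutions whose input sequences are rounded and whose $y(x)$ are multiples of $\eta$. Its length is at most
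\[
(H+1)(HT+1)^{|X|+|X|H/2^i}\le(HT+1)^{3|X|H/2^i}.
\]

\emph{Property (d).} Let $f$ have inputs $(q,t,y)$. Let $w$ have inputs $(\tilde q,t,\tilde y)$, where $\tilde y(x)=\eta\lfloor f(s)/\eta\rfloor$. Induction in \eqref{eq:g} gives $g_t-\gamma\le\tilde g_t\le g_t$. The function $f$ satisfies the constraints that define $w$, so $w\le f$. For $x\in X$ we have $w(s)\ge\tilde y(x)\ge f(s)-\eta$. Since $\gamma\ge\eta$, the function $w+\gamma$ satisfies the constraints that define $f$. Hence $f\le w+\gamma$. \qed

\section{Proof of Lemma~\ref{lem:conc}}

Given $\Hc_k$, the models $M^*$ and $M_k^j$ are i.i.d. We may therefore exchange them, and prove that $(M,M',n_k)$ is regular when $M$ is the true MDP and $M'$ is the sample. Generate the observations from \emph{tapes}: given $M$, each pair has independent i.i.d.\ sequences of rewards and of next states, which are read in order.

\paragraph{Step 1: rewards, and the case $\kappa\ge S$.}
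Let $\hat r$ and $\hat P$ be the empirical estimates in $\Hc_k$. Apply the sub-Gaussian tail bound to the rewards and Bernstein's inequality to each transition probability. Take a union bound over pairs, next states and tape lengths up to $T$. Except with probability $2^{-L}/4$, every pair with $n=n_k(x)\ge1$ satisfies
\[
|\hat r(x)-\rb(x)|\le C\sqrt{L/n},\qquad
|\hat P(s'|x)-P(s'|x)|\le C\sqrt{P(s'|x)L/n}+CL/n\quad\text{for all }s'.
\]
The second bound implies $\big(\hat P(s'|x)^{1/2}-P(s'|x)^{1/2}\big)^2\le CL/n$. The pair $(M',\Hc_k)$ has the law of $(M,\Hc_k)$, so these bounds hold for both models except with probability $2^{-L}/2$. This gives the reward condition, which is trivial when $n=0$.

For $p,p'\ge0$, $|\psi|\le1/2$ and $z=\sqrt p-\sqrt{p'}$,
\[
(p-p')\psi-2p'\psi^2=z^2\psi+2z\sqrt{p'}\psi-2p'\psi^2\le z^2 .
\]
Summing over next states shows that, on the same event, $W_x(u)\le CSL$ for all $x$ and $u$. This proves the lemma when $\kappa\ge S$. From now on let $\kappa<S$, fix a nonempty $X$, and let $F_X$ be the event that \eqref{eq:regular} fails for this $X$.

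\paragraph{Step 2: change of prior.}
Define a law $\Prob_0$ as follows. Draw $M$ from $\phi_X$ and generate $\Hc_k$ with the original agent, using a fixed version of its posterior on all histories. Then draw $M'$ from the posterior of $\phi_X$.

Let $\zeta=d\phi/d\phi_X\le e^{\kappa|X|}$ and $\bar\zeta=\E_0[\zeta(M)\mid\Hc_k]$. By Bayes' rule, the actual law of $(M,M',\Hc_k)$ has density $Z=\zeta(M)\zeta(M')/\bar\zeta$ with respect to $\Prob_0$, with $Z=0$ where $\bar\zeta=0$. Where $\bar\zeta>0$, conditional independence gives
\[
\E_0[Z^2\mid\Hc_k]=\big(\E_0[\zeta(M)^2\mid\Hc_k]\big)^2/\bar\zeta^2\le e^{2\kappa|X|}.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:change}
\Prob(F_X)\le e^{\kappa|X|}\sqrt{\Prob_0(F_X)} .
\end{equation}

\paragraph{Step 3: fixing the counts.}
Let $\vartheta$ be the collection that $\phi_X$ splits off, and call the tapes that it governs the $X$-tapes. Under $\Prob_0$, $\vartheta$ and the $X$-tapes are jointly independent of the rest of $M$, the other tapes and the agent's random seeds.

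Fix $n\in\{0,\dots,T\}^X$, and let $Y^n$ consist of the first $n(x)$ entries of the $X$-tapes at each $x\in X$. The event $\{n_k|_X=n\}$, and the history on this event, are determined by $Y^n$, the other tapes and the seeds. On this event the posterior of $\vartheta$ is therefore its conditional law given $Y^n$. Dropping the indicator of the event gives
\begin{equation}\label{eq:counts}
\Prob_0(F_X)\le\sum_n\Prob^n(F_X).
\end{equation}
Here, under $\Prob^n$, we draw $M$ from $\phi_X$ and $Y^n$ from $M$, we draw $\vartheta'$ from the law of $\vartheta$ given $Y^n$, and we evaluate $F_X$ with the counts $n$ and the rows $P'$ of $\vartheta'$.

Two facts hold under $\Prob^n$. First, $(\vartheta',Y^n)$ has the law of $(\vartheta,Y^n)$. Second, by Lemma~\ref{lem:net}(c), the lists $\Nc_i(X)$ are independent of $(\vartheta,\vartheta',Y^n)$. We condition on these lists.

\paragraph{Step 4: an exponential moment.}
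Fix functions $\psi_x$, $x\in X$, with $\|\psi_x\|\le1/2$. Let $Y_{x,1},\dots,Y_{x,n(x)}$ be the next states recorded at $x$. The variables
\[
Z_1=\prod_{x\in X}\prod_{t\le n(x)}\frac{1-\psi_x(Y_{x,t})}{P(x)(1-\psi_x)},\qquad
Z_2=\prod_{x\in X}\prod_{t\le n(x)}\frac{(1-\psi_x(Y_{x,t}))^{-1}}{P'(x)[(1-\psi_x)^{-1}]}
\]
have mean one, as we see by conditioning on $\vartheta$ and on $\vartheta'$ respectively. So $\E^n\sqrt{Z_1Z_2}\le1$, and the observations cancel in this product. Using $(1-\psi)^{-1}\le1+\psi+2\psi^2$ and $1+z\le e^z$, we obtain
\[
\E^n\exp\sum_{x\in X}\frac{n(x)}2\Big[(P(x)-P'(x))\psi_x-2P'(x)\psi_x^2\Big]\le1 .
\]
There are at most $T+1$ choices of $\lambda$ for each $x$ in \eqref{eq:score}. Summing over them gives
\[
\E^n\exp\sum_{x\in X}W_x(u)\le(e(T+1))^{|X|}\qquad\text{for each }u\in\Dc_i(X).
\]

By Lemma~\ref{lem:net}(c), $|\Dc_i(X)|\le\exp(CL|X|H2^{-i})$. Apply Markov's inequality and sum over $u$, over $i$ and over the $(T+1)^{|X|}$ count vectors in \eqref{eq:counts}. Since $H2^{-i}\ge1$, this gives $\Prob_0(F_X)\le\exp(-(B-CL)|X|)$ once $B\ge CL$. For $C_0$ large enough, \eqref{eq:change} then gives $\Prob(F_X)\le2^{-4L|X|}$.

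There are at most $(SA)^t\le2^{Lt}$ sets of size $t$, so $\sum_X\Prob(F_X)\le2^{-L}/2$. Together with Step~1 this proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:value}}

Fix a $B$-regular triple $(M,M',n)$. We first treat one block of periods, on which the test function stays fixed, and then sum over blocks.

\subsection{One block}

Let $b=2^j\le H$, and let $d$ be a nonnegative weight on pairs with total mass at most $b$. Define
\[
e(f)=\sum_xd(x)|(P(x)-P'(x))f|,\qquad
\partial f=\sum_xd(x)(f(s)-P'(x)f),\qquad
U_d=\sum_x\frac{d(x)}{n^+(x)} .
\]

\begin{lemma}[Block estimate]\label{lem:block}
Suppose that $|\partial f|\le\max f-\min f$ for every function $f$. Let $f_0,f_1\in\Gc(\emptyset)$ satisfy $\|f_1-f_0\|\le b$. Let $\tau\le1/(600L^2)$ be a positive multiple of $\eta$. Then
\[
e(f_1-f_0)\le1200L^2\tau\Lambda,\qquad\text{where }\ 
\Lambda=Lb+(\partial f_0)_++e(f_0)+BHU_d/\tau^2 .
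\]
\end{lemma}

\begin{proof}
We sort the pairs into layers and work from the lightest layer to the heaviest. The errors on the lighter layers will control the variance of the approximations used on the current layer.

\emph{Layers.} Order the pairs by decreasing $d(x)/n^+(x)$. For $l=0,\dots,L$, let $X_l$ consist of the first $\min(2^l-1,SA)$ pairs. Then $X_0$ is empty and $X_L$ contains every pair. A pair in the layer $X_l\setminus X_{l-1}$ has rank at least $|X_l|/2$, so
\begin{equation}\label{eq:rank}
d(x)/n^+(x)\le2U_d/|X_l|\qquad(x\in X_l\setminus X_{l-1}).
\end{equation}
Let $e_l(f)$ be the part of $e(f)$ that comes from this layer. Define the excess drift on $X_l$ and the absolute drift by
\[
a_l(f)=\sum_{x\in X_l}d(x)(P'(x)f-f(s)-1)_+,\qquad
D(f)=\sum_xd(x)|P'(x)f-f(s)| .
\]
If $\|f-f_0\|\le(L+1)b$, the identity $|z|=2z_+-z$ and the hypothesis on $\partial$ give
\begin{equation}\label{eq:drift}
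D(f)\le2a_L(f)+2b+\partial f_0+2(L+1)b\le2a_L(f)+6\Lambda .
\end{equation}

\emph{One test function.} Let $u\in\Dc_i(X_l)$. Taking $\lambda=\pm\tau$ in \eqref{eq:score} gives
\[
|(P(x)-P'(x))u|\le\frac{2\tau}{\|u\|}P'(x)(u-u(s))^2+\frac{2\|u\|W_x(u)}{\tau n^+(x)} .
\]
This also holds when $n(x)=0$, because $W_x(u)\ge1$. Expanding the square,
\[
\sum_xd(x)P'(x)(u-u(s))^2=-\partial(u^2)-2\sum_xd(x)u(s)(P'(x)u-u(s))\le\|u\|^2+2\|u\|D(u).
\]
Combine these bounds with \eqref{eq:rank}, \eqref{eq:regular} and $BHU_d/\tau\le\tau\Lambda$. The result is
\begin{equation}\label{eq:link}
e_l(u)\le\tau\big(2\|u\|+4D(u)+4\cdot2^{-i}\|u\|\Lambda\big).
\end{equation}

\emph{The induction.} We prove the following for $l=L,L-1,\dots,1$:
\begin{equation}\label{eq:claim}
e_l(f-f_0)\le300L\tau(\Lambda+a_l(f))
\quad\text{for all $f\in\Gc(X_l)$ with $\|f-f_0\|\le lb$.}
\end{equation}

First let $0\le l\le L$ and suppose that \eqref{eq:claim} holds for all indices above $l$. This is vacuous when $l=L$. Let $w\in\Gc(X_l)$ satisfy $\|w-f_0\|\le(l+1)b$. For $x\notin X_l$, Lemma~\ref{lem:net}(b) gives
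\[
(P'(x)w-w(s)-1)_+\le|(P(x)-P'(x))w| .
\]
By Lemma~\ref{lem:net}(a), \eqref{eq:claim} applies to $w$ at every index $l'>l$. Therefore
\[
a_L(w)\le a_l(w)+e(f_0)+\sum_{l'>l}e_{l'}(w-f_0)\le a_l(w)+\Lambda+300L^2\tau(\Lambda+a_L(w)).
\]
Since $300L^2\tau\le1/2$, it follows that
\begin{equation}\label{eq:transfer}
a_L(w)\le2a_l(w)+3\Lambda .
\end{equation}

Now let $l\ge1$, take $f$ as in \eqref{eq:claim}, and put $\Theta=\Lambda+a_l(f)$. For $i=0,\dots,j$, let $w_i,w_i^0\in\Nc_i(X_l)$ be the approximations of $f$ and $f_0$ from Lemma~\ref{lem:net}(d). All of them lie within $(l+1)b$ of $f_0$.

We have $w_i\le f$ everywhere and $w_i\ge f-\eta$ at the states of $X_l$. Hence $a_l(w_i)\le a_l(f)+\eta b\le\Theta$. In the same way, and by Lemma~\ref{lem:net}(b) for $f_0$, we have $a_l(w_i^0)\le a_l(f_0)+\eta b\le e(f_0)+\eta b\le\Theta$. By \eqref{eq:transfer} and \eqref{eq:drift}, every one of these approximations has absolute drift at most $16\Theta$.

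Write
\[
f-f_0=(f-w_0)-(f_0-w_0^0)+\sum_{i<j}(w_i-w_{i+1})-\sum_{i<j}(w_i^0-w_{i+1}^0)+(w_j-w_j^0).
\]
The first two brackets take values in $[0,\eta]$, so together they contribute at most $2\eta b\le2\tau\Theta$ to $e_l$. There are $2j+1\le2L-1$ other brackets $u$, and we ignore those that vanish. Each has $D(u)\le32\Theta$ and $\|u\|\le(L+1)b\le2\Lambda$.

A bracket with index $i<j$ lies in $\Dc_i(X_l)$ and has $2^{-i}\|u\|\le2$. The last bracket lies in $\Dc_j(X_l)$ and has $2^{-j}\|u\|\le L+1$. By \eqref{eq:link},
\[
e_l(f-f_0)\le\tau\Theta\big(2+132(2j+1)+4(4j+L+1)\big)\le300L\tau\Theta .
\]
This completes the induction.

Finally, \eqref{eq:transfer} with $l=0$ gives $a_L(f_1)\le3\Lambda$. Apply \eqref{eq:claim} to $f_1$ and sum over the $L$ layers.
\end{proof}

\subsection{Summing over blocks}

Probabilities now refer to the trajectory of $\mu$ in $M'$, and $v_t$ is the optimal value function of $M$. For $t=0,\dots,H-1$, let $d_t(x)=\Prob(x_{H-t}=x,\ H-t\le\sigma)$. Then $\sum_{t,x}d_t(x)/n^+(x)=U$. The event $\{h\le\sigma\}$ is determined before period $h$, and $\mu$ is optimal for $M$. So, with $h=H-t$,
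\begin{equation}\label{eq:bellman}
\E\big[\Ind\{h\le\sigma\}(v_{t+1}(s_h)-v_t(s_{h+1}))\big]=\sum_xd_t(x)\big(\rb(x)+(P(x)-P'(x))v_t\big).
\end{equation}

Let $J=\lceil\log_2H\rceil\le L$. For $j=0,\dots,J$, let $[t]_j=2^j\lfloor t/2^j\rfloor$ and
\[
\Ec_j=\sum_{t,x}d_t(x)\big|(P(x)-P'(x))v_{[t]_j}\big|,\qquad \Ec=\max_j\Ec_j .
\]
Note that $\Ec_J=0$, because $v_0=0$. Sum \eqref{eq:bellman} over $t$ and use $V^{M'}_\mu\ge\sum_{t,x}d_t(x)\rb'(x)$. This gives
\begin{equation}\label{eq:sim}
V^M_\mu-V^{M'}_\mu\le\sum_{t,x}d_t(x)|\rb(x)-\rb'(x)|+\Ec_0+H\Prob(\sigma<H)\le\sqrt{HBU}+\Ec+H\sqrt U .
\end{equation}
The last step uses Cauchy--Schwarz and $\Prob(\sigma<H)\le\min(1,U)\le\sqrt U$.

Fix $j<J$ and put $b=2^j$. The indices $[t]_j$ and $[t]_{j+1}$ differ only on the blocks $I=[t_0,t_0+b)\cap\{0,\dots,H-1\}$, where $t_0<H$ is an odd multiple of $b$. There are at most $H/b$ such blocks. For each one, put
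\[
d=\sum_{t\in I}d_t,\qquad f_0=v_{t_0-b},\qquad f_1=v_{t_0}.
\]
By \eqref{eq:lip}, $\|f_1-f_0\|\le b$. Let $h_1,\dots,h_2$ be the periods $H-t$ with $t\in I$, and let $h'=\min(h_2,\sigma)$. Telescoping gives
\[
\partial f=\E\big[\Ind\{h_1\le\sigma\}(f(s_{h_1})-f(s_{h'+1}))\big],
\]
so the hypothesis of Lemma~\ref{lem:block} on $\partial$ holds. On $\{h_1\le\sigma\}$, \eqref{eq:lip} gives $f_0\le v_{H-h_1+1}$ and $f_0\ge v_{H-h'}-2b$. Summing \eqref{eq:bellman} over $t\in I$ therefore yields
\[
\partial f_0\le3b+\sum_{t\in I}\sum_xd_t(x)|(P(x)-P'(x))v_t| .
\]

Over all blocks, the terms $(\partial f_0)_+$ thus sum to at most $3H+\Ec_0$. The terms $e(f_0)$ sum to at most $\Ec_{j+1}$, and the terms $U_d$ to at most $U$. For any $\tau$ allowed in Lemma~\ref{lem:block}, we conclude that
\[
\Ec_j-\Ec_{j+1}\le\sum_Ie(f_1-f_0)\le1200L^2\tau\big(4LH+2\Ec+BHU/\tau^2\big).
\]
Each $\Ec_j$ is a sum of at most $L$ such differences. If $\tau\le1/(4800L^3)$, we can absorb the multiple of $\Ec$ on the right and obtain
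\begin{equation}\label{eq:final}
\Ec\le2400L^3H(4L\tau+BU/\tau).
\end{equation}

Let $\tau_0=\sqrt{BU/L}$. Since $B\ge L$ and $U\ge\eta$, we have $\tau_0\ge\eta$. If $\tau_0\le1/(9600L^3)$, choose a multiple $\tau$ of $\eta$ in $[\tau_0,2\tau_0]$. Then \eqref{eq:final} gives $\Ec\le CL^4H\tau_0=CL^{7/2}H\sqrt{BU}$, and \eqref{eq:sim} proves the lemma. Otherwise $V^M_\mu-V^{M'}_\mu\le H\le9600L^3H\tau_0$, which also proves it. \qed

\end{document}
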